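\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\title{Admissibility of Bayes prediction rules from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A point prediction drawn from a posterior predictive distribution has a frequentist justification: if risks are continuous and the prior has full support, a Bayes prediction rule of finite Bayes risk is admissible. This note proves the result by averaging a single pointwise inequality, a streamlined form of the classical argument. It also shows that full support is exactly the condition needed on the prior, and that a positive density alone is not enough.
\end{abstract}

\section{Introduction and Motivation}
Two results of statistical decision theory were carried over to point prediction by [Gopalan]. The first is that minimizing the posterior predictive risk produces a Bayes prediction rule. The second, and main, result is that Bayes prediction rules are admissible. Its counterpart for estimation is classical; see [Ferguson, Section 2.3], [Berger, Section 4.8] and [Wasserman, Chapter 12]. The usual proof is by contradiction. It selects a parameter value at which a competitor is strictly better, passes to a neighborhood of that value, and treats the Bayes risk on and off the neighborhood separately. The shortest version known to the present author is that of [Polson and Zantedeschi, Section 3], stated for compact parameter spaces. Like the proof in [Gopalan], it relies on the fact that a positive function has a positive integral over a set of positive measure.

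The proof of Theorem 2 below is direct. It selects no point or neighborhood, does not divide the domain of integration, and uses only the linearity and monotonicity of an average. The simplification is one of execution, and no new principle is claimed. The inequality is Markov's, and the same kind of estimate underlies the textbook proofs and the method of [Blyth]; see also [Duanmu, Roy and Schrittesser, Section 4.2]. The saving over [Gopalan] is considerable, but the saving over the shortest existing proofs is small.

The statement itself needs one clarification. [Gopalan] assumes that the prior density is positive on the parameter space, and the proof there takes this to give positive probability to a neighborhood of each point, that is, full support. This is correct for the usual parameter spaces but not for arbitrary subsets of $\mathbb{R}^k$. Theorem 2 gives admissibility for every prior of full support, and Theorem 3 shows that the assertion fails for every other prior.

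\section{Definitions and Assumptions}
The setting is that of [Gopalan], with $X=Y_{obs}\in\mathbb{R}^M$ for the observed data and $Y=Y_{pred}\in\mathbb{R}^N$ for the quantity to be predicted. Their joint density is $f(y,x\mid\theta)$, with respect to Lebesgue or counting measure, and $\pi$ is a prior probability distribution on $\Theta\subseteq\mathbb{R}^k$. All sets and functions are taken to be measurable, and ``open'' and ``closed'' are meant relative to $\Theta$.

\paragraph{Definition 1:} A \textit{prediction rule} is a map $d:\mathbb{R}^M\to\mathbb{R}^N$. Given a loss $L:\mathbb{R}^N\times\mathbb{R}^N\to[0,\infty)$, its \textit{frequentist} and \textit{Bayesian prediction risks} are
\[
R_d(\theta)=E_\theta\,L(d(X),Y),\qquad r(d)=\int_\Theta R_d\,d\pi .
\]
The \textit{posterior predictive risk} of a value $a\in\mathbb{R}^N$ is $\rho(a\mid x)=\int L(a,y)\,p(y\mid x)\,dy$, where $p(y\mid x)$ is the conditional density of $Y$ given $X=x$ when $\theta$ is drawn from $\pi$.

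\paragraph{Definition 2:} A rule $b$ is a \textit{Bayes prediction rule} if $r(b)\le r(d)$ for every rule $d$.

\paragraph{Definition 3:} A rule $b$ is \textit{admissible} if every rule $d$ with $R_d\le R_b$ on $\Theta$ has $R_d=R_b$ on $\Theta$.

\paragraph{Definition 4:} The \textit{support} $S$ of $\pi$ consists of the points of $\Theta$ that lie in no open set of prior probability zero. The prior has \textit{full support} if $S=\Theta$.

\medskip
A positive Lebesgue density gives full support whenever $\Theta$ lies in the closure of its interior in $\mathbb{R}^k$, since every nonempty open subset of $\Theta$ then contains a ball. This covers open subsets of $\mathbb{R}^k$ and convex sets with nonempty interior. A positive mass function on a countable $\Theta$ also gives full support.

\paragraph{Assumptions:} Each $R_d:\Theta\to[0,\infty]$ is continuous, and some rule has finite Bayesian prediction risk. Consequently $r(b)<\infty$ for a Bayes prediction rule $b$.

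\medskip
Finiteness is how the requirements in [Gopalan] that risks be well defined and that Fubini's theorem apply are read here, and it cannot be omitted. For example, take a Cauchy prior, squared error loss, and independent $X\sim N(0,1)$ and $Y\sim N(0,1+\theta^2)$. Then $R_d(\theta)=1+\theta^2+E\,d(X)^2$, so every rule minimizes $r\equiv\infty$, although the constant rule $1$ is dominated by the constant rule $0$.

\section{Theorems}
The first theorem is included for completeness, with its standard proof. The proof of Theorem 2 does not use it.

\paragraph{Theorem 1:} If $b$ is a rule such that $b(x)$ minimizes $\rho(\cdot\mid x)$ for almost every $x$ under the marginal distribution of $X$, then $b$ is a Bayes prediction rule.

\paragraph{Proof:} For any rule $d$, conditioning on $X$ gives $r(b)=E\,\rho(b(X)\mid X)\le E\,\rho(d(X)\mid X)=r(d)$. \hfill$\square$

\paragraph{Theorem 2:} Suppose the assumptions of Section 2 hold. If $b$ is a Bayes prediction rule and $R_d\le R_b$ on $\Theta$, then $R_d=R_b$ on $S$. In particular, for a prior of full support, every Bayes prediction rule is admissible.

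\paragraph{Proof:} For $\varepsilon>0$ let $U=\{R_d+\varepsilon<R_b\}$, which is open by continuity. Averaging the inequality $R_d+\varepsilon\mathbf{1}_U\le R_b$ over the prior gives
\[
r(d)+\varepsilon\,\pi(U)\;\le\; r(b)\;\le\; r(d).
\]
Since $r(b)$ is finite, $\pi(U)=0$, so $U$ misses $S$. Thus $R_d\le R_b\le R_d+\varepsilon$ on $S$ for every $\varepsilon>0$. \hfill$\square$

\medskip
This completes the proof of the main result. The remaining theorem shows that no prior for which it holds has been left out. It applies, for instance, to $\Theta=[0,1]\cup\{2\}$ with Lebesgue density equal to $1$ on all of $\Theta$. That density is proper and positive, yet $S=[0,1]$.

\paragraph{Theorem 3:} If $S\ne\Theta$, there are a model with Lebesgue densities and a bounded continuous loss, satisfying the assumptions of Section 2, for which some Bayes prediction rule is inadmissible.

\paragraph{Proof:} The complement of $S$ is a union of open null sets, and countably many suffice because $\Theta$ has a countable base. Hence $S$ is closed and $\pi(S)=1$. The continuous function $t(\theta)=\min\{1,\operatorname{dist}(\theta,S)\}$ therefore vanishes exactly on $S$. With $M=N=1$ and $\varphi$ the standard normal density, set
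\[
f(y,x\mid\theta)=\varphi(x)\,\frac{1+t(\theta)\operatorname{sgn}y}{2}\,\mathbf{1}\{1\le|y|\le2\},
\qquad L(a,y)=\min\{|a-y|,4\}.
\]
Every risk function is at most $4$ and is affine in $t(\theta)$, so the assumptions hold. The constant rules $1$ and $-1$ have risks
\[
R_{1}=\tfrac32-t,\qquad R_{-1}=\tfrac32+t .
\]
Since $t$ is nonnegative and not identically zero, the rule $-1$ is inadmissible.

For $\theta\in S$, the variable $Y$ is symmetric and independent of $X$. The triangle inequality for the metric $L$ then gives, for every rule $d$,
\[
R_d(\theta)=\tfrac12E_\theta\bigl[L(d(X),Y)+L(d(X),-Y)\bigr]\ge\tfrac12E_\theta\,L(Y,-Y)=E_\theta|Y|=\tfrac32 .
\]
As $\pi(S)=1$, it follows that $r(d)\ge\frac32=r(-1)$, so $-1$ is a Bayes prediction rule. \hfill$\square$

\section{Discussion}
Each hypothesis enters the proof of Theorem 2 once. Continuity makes $U$ open, Bayes optimality closes the chain of inequalities, finiteness permits the cancellation, and full support turns $S$ into $\Theta$. Densities, Fubini's theorem and the Euclidean structure of $\Theta$ play no part. The same four sentences therefore apply to any topological parameter space, to randomized rules, and to losses that depend on $\theta$. Continuity can also be weakened, since $U$ remains open if $R_b$ is lower semicontinuous and the risks lying below it are upper semicontinuous.

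\end{document}
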